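# An Approximation Scheme for Adversarial Patrolling on Planar Maps with Comparable Attack Times and a Slightly Faster Defender

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time approximation scheme, with speed augmentation, for infinite-horizon patrolling against an Attacker who observes the Defender. It applies to undirected planar graphs with arbitrary edge lengths, arbitrary costs, and any number of targets. We assume that the attack times differ by at most a factor $\kappa$ and that the detection probabilities are at least $1/\kappa$. The algorithm returns a finite-memory strategy with which a Defender who is $1+\varepsilon$ times faster achieves the optimal protection, up to $\varepsilon$ times the largest cost. It runs in time $C\cdot|G|^{O(1)}$ and uses at most $C\cdot\deg(v)$ memory elements at each vertex $v$, where $C$ depends only on $\varepsilon$ and $\kappa$. Unless P = NP, no such scheme exists for all undirected graphs.

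## 1 Introduction

In a *patrolling game*, a Defender walks forever through a graph, some of whose vertices are targets. An Attacker picks a target $\tau$ and a moment to strike. Each visit to $\tau$ during the next $d(\tau)$ time units may reveal the intrusion. If none does, the cost of $\tau$ is lost.

In the *adversarial* variant, the Attacker knows the strategy and watches the walk. A good patrol must therefore protect all targets conditionally on every history it can produce. The best protection achievable in a graph $G$ is denoted by $\mathrm{Val}_G$.

Klaška et al. [2021] proved that *regular* strategies, which keep finitely many memory elements at each vertex, come arbitrarily close to $\mathrm{Val}_G$. Their Regstar algorithm searches for such strategies by gradient ascent. Their work leaves two questions: how much memory does a near-optimal patrol need, and can such a patrol be found efficiently? The memory in their proof grows very fast with the graph, and Regstar has no guarantee on the quality of its output.

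For arbitrary graphs, efficient synthesis is ruled out by hardness results. However, the environments tested by Klaška et al. [2021] share a special structure. They are planar buildings or points in the taxicab plane, all targets have one attack time, and detection is fairly reliable. We answer both questions for environments of this kind, at the price of an arbitrarily small increase in speed.

**Our contribution.** Assume that the attack times are within a constant factor of each other and that the detection probabilities are bounded away from zero.

1. We prove that on undirected planar graphs, **memory proportional to the degree** suffices for a $(1+\varepsilon)$-faster Defender to come within $\varepsilon\alpha_{\max}$ of $\mathrm{Val}_G$, where $\alpha_{\max}$ is the largest cost. The factor does not depend on the size of the graph or on the edge lengths. In the taxicab plane, with perfect detection or with waiting allowed, **constant memory per vertex** suffices.

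2. We compute such a strategy in **polynomial time**, with an exponent independent of $\varepsilon$. The benchmark is the best history-dependent randomized strategy. Our guarantee holds even if the Attacker sees the memory.

3. We show that **the speed-up is unnecessary for most speeds**. We also show that, unless P = NP, the scheme cannot be extended to all undirected graphs or made polynomial in $1/\varepsilon$.

The main step is a structure theorem: a near-optimal patrol can be assembled from a bounded number of walks, linked by shortest paths. The difficulty is that a patrol carries a separate probabilistic promise for each target, so its natural state space has unbounded dimension. We let different parts of the map forget their past at different times. We then replace each random choice by a sample whose size does not depend on the number of targets. The targets that the sample serves badly are visited whenever a well-served target with the same requirements is visited.

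Our constants are towers of exponentials, so the scheme is not a practical replacement for Regstar.

## 2 Related Work

Existing synthesis methods for adversarial patrolling mostly rely on (1) discretization, (2) special topologies, or (3) local optimization.

The first approach has guarantees but takes exponential time. For unit edges, Brázdil et al. [2015] compute an $\varepsilon$-optimal strategy in time $(d_{\max}|V|/\varepsilon)^{O(d_{\max}^2|V|^2)}$, with no speed-up. They also show that errors below $1/|V|$ are NP-hard to achieve. With general attack times, deciding perfect protection is PSPACE-complete [Ho and Ouaknine, 2015].

The second approach covers perimeters [Agmon et al., 2008] and complete graphs with unit edges [Brázdil et al., 2015].

The third approach includes Regstar and its successors. Klaška et al. [2022] chose the memory at each vertex by hand to equal its degree, and Kůr et al. [2025] give a heuristic for memory assignment. Our theorem supports the degree rule up to a constant factor, under the assumptions above.

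Approximation algorithms are known for deterministic patrols that minimize weighted latency [Alamdari et al., 2014]. Yang et al. [2024] study randomized schedules against an Attacker who also chooses the duration of the attack. Neither work approximates $\mathrm{Val}_G$. We know of no earlier approximation scheme for this value on planar graphs.

We borrow several ideas. The reduction to bounded treewidth follows Klein [2006, 2008]. Our types of histories are a coarser relative of the $\delta$-similar trees of Klaška et al. [2021]. Sampling a bounded number of successors is in the spirit of Kearns et al. [2002]. Rounding lengths on a shallow tree decomposition follows Lampis [2014].

## 3 Patrolling Games

We use the model of Klaška et al. [2021], restricted to undirected graphs.

**Patrolling graphs.** In a patrolling graph $G=(V,T,E,\mathit{time},d,\alpha,\beta)$, the pair $(V,E)$ is a connected undirected graph with at least one edge. Self-loops are allowed, and traversal times are positive integers. Each target $\tau\in T\subseteq V$ has a rational attack time $d(\tau)>0$, cost $\alpha(\tau)>0$, and detection probability $\beta(\tau)\in(0,1]$.

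We write $G^\rho$ for $G$ with all attack times multiplied by $\rho$. This is the same as making the Defender $\rho$ times faster. For an integer $\kappa$, we call $G$ *$\kappa$-balanced* if $\max d\le\kappa\min d$ and $\min\beta\ge1/\kappa$.

We write $\mathrm{dist}$ for the shortest-walk distance and $\mathrm{dist}^+$ for its version over walks with at least one edge. The distance to the empty set is infinite. The number of occurrences of $v$ in a walk $w$ is $\#_v(w)$.

**Planar maps.** A *planar map* of $G$ is a connected undirected planar graph $H$ that contains $T$, has positive integer edge lengths, and satisfies

- $\mathrm{dist}_H(\tau,\tau')=\mathrm{dist}_G(\tau,\tau')$ for all $\tau,\tau'\in T$;
- $\mathrm{dist}^+_H(\tau,\tau)=\mathrm{dist}^+_G(\tau,\tau)$ whenever $\beta(\tau)<1$.

A planar $G$ is its own map. A *taxicab instance* is a complete graph on integer points of the plane with $L^1$ traversal times, in which either $\beta\equiv1$ or every target has a self-loop of time 1. Its map is the grid formed by the axis-parallel lines through the points, together with these loops.

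### 3.1 Defender's strategy

A strategy $\gamma$ assigns to every finite history a distribution over the admissible next vertices. It also chooses the initial vertex.

A *regular* strategy $\sigma$ is a Markov chain on pairs $(v,m)$ with $1\le m\le\mathrm{mem}(v)$ that moves along the edges of $G$. Unused vertices may have $\mathrm{mem}(v)=0$. Transitions of positive probability are called *eligible edges*.

### 3.2 Attacker's strategy

An *observation* is a history $v_1,\dots,v_n$ together with the edge $v_n\to v_{n+1}$ that the Defender has just entered. At each observation, the Attacker waits or attacks a target. At most one attack takes place.

### 3.3 Evaluating Defender's strategy

For an attack on $\tau$ at an observation $o$, let $Z$ count the arrivals at $\tau$ within $d(\tau)$ time units of the departure from $v_n$. With $0^0=1$, put
$$\mathrm{miss}^\gamma(\tau\mid o)=\mathbb E\big[(1-\beta(\tau))^{Z}\mid o\big].$$
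The attack causes damage $\alpha(\tau)\,\mathrm{miss}^\gamma(\tau\mid o)$. Let $\mathrm{Dam}(\gamma)$ be the supremum of the expected damage over all Attacker's strategies. Then
$$\mathrm{Val}_G(\gamma)=\alpha_{\max}-\mathrm{Dam}(\gamma),\qquad \mathrm{Val}_G=\sup_\gamma\mathrm{Val}_G(\gamma).$$

For a regular strategy, we maximize over all eligible edges $\hat e$ and targets $\tau$:
$$\mathrm{RVal}_G(\sigma)=\alpha_{\max}-\max_{\hat e,\tau}\ \alpha(\tau)\,\mathrm{miss}^\sigma(\tau\mid\hat e).$$
This protection holds against an Attacker who sees the memory, so $\mathrm{Val}_G(\sigma)\ge\mathrm{RVal}_G(\sigma)$.

Put $\Delta=\alpha_{\max}-\mathrm{Val}_G$. The following fact comes from Brázdil et al. [2015] and Klaška et al. [2021]. We include its short proof.

**Lemma 1.** *There is a strategy $\gamma$ with $\alpha(\tau)\,\mathrm{miss}^\gamma(\tau\mid o)\le\Delta$ for every target $\tau$ and every observation $o$ of positive probability.*

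*Proof.* Attackers who act within a bounded number of moves suffice in the supremum defining $\mathrm{Dam}$. Hence $\mathrm{Dam}$ is lower semicontinuous on the compact product space of strategies. It attains its minimum $\Delta$ at some $\gamma$.

Let $\gamma[o]$ start with the last edge of $o$ and continue as $\gamma$ does after $o$. The Attacker can wait for the $n$-th observation $o$ and then play against $\gamma[o]$. So the expectation of $\mathrm{Dam}(\gamma[o])$ is at most $\Delta$. Each $\mathrm{Dam}(\gamma[o])$ is at least $\Delta$, so equality holds whenever $o$ has positive probability. An immediate attack against $\gamma[o]$ gives the claim. ∎

## 4 The Method

**Theorem 1.** *There are a computable function $C=C(\varepsilon,\kappa)$ and a deterministic algorithm with the following property. Given a $\kappa$-balanced patrolling graph $G$, a planar map $H$ of $G$, and a rational $\varepsilon\in(0,1)$, it returns a regular strategy $\sigma$ with*
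$$\mathrm{RVal}_{G^{1+\varepsilon}}(\sigma)\ \ge\ \mathrm{Val}_G-\varepsilon\alpha_{\max}\tag{1}$$
*and $\mathrm{mem}(v)\le C\deg(v)$ for all $v$. Its running time is $C\cdot(|G|+|H|)^{O(1)}$, with numbers encoded in binary. For taxicab instances, $\mathrm{mem}(v)\le C$.*

The proof has three stages. First, we replace the map by a short graph of bounded treewidth. Second, we show that a near-optimal patrol has a *plan* of bounded size. Finally, we enumerate the plans and fill in their walks by dynamic programming.

We assume that $1/\varepsilon$ is an integer, at least 20. We prove (1) with speed $1+19\varepsilon$ and error $4\varepsilon\alpha_{\max}$, which suffices after rescaling $\varepsilon$. Change the unit of time so that $1\le d(\tau)\le\kappa$, and put
$$\zeta=\varepsilon^2,\qquad J=\lceil\kappa\ln(1/\varepsilon)\rceil.$$
Then $(1-\beta(\tau))^J\le\varepsilon$. A quantity is *bounded* if it is at most a computable function of $\varepsilon$ and $\kappa$.

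We often use Euler's criterion. A multiset of edges forms a walk from $s$ to $e$ exactly when its non-isolated vertices are connected to $s$ and
$$\text{degree of }v+[v=s]+[v=e]\tag{2}$$
is even for every $v$. Here loops count twice. Half of (2) is then $\#_v$.

In particular, we may delete two copies of any edge used at least $2J+2$ times. Repeating this *trims* the walk. A trimmed walk uses each edge at most $2J+1$ times, and trimming preserves $\min(J,\#_v)$ for every $v$.

### 4.1 Demands and the service graph

The algorithm tries every $\Delta'\in\{0,\varepsilon\alpha_{\max},2\varepsilon\alpha_{\max},\dots,\alpha_{\max}\}$. The least one with $\Delta'\ge\Delta$ is the *correct guess*.

Let the *demand* $p(\tau)$ be $1-\Delta'/\alpha(\tau)$ rounded down to a multiple of $\varepsilon$, and let $S=\{\tau:p(\tau)\ge\varepsilon\}$. We seek a regular strategy that satisfies, in $G^{1+19\varepsilon}$,
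$$\mathrm{miss}^\sigma(\tau\mid\hat e)\le1-p(\tau)+2\varepsilon\quad\text{for all }\tau\in S\text{ and all eligible }\hat e.\tag{3}$$
Targets outside $S$ have cost at most $\Delta'+\varepsilon\alpha_{\max}$. So (3) bounds the damage of every attack by $\Delta'+3\varepsilon\alpha_{\max}$. If $S$ is empty, any memoryless strategy will do, and we assume that it is not.

For the correct guess, the strategy $\gamma$ of Lemma 1 satisfies
$$\mathrm{miss}^\gamma(\tau\mid o)\le1-p(\tau)\tag{4}$$
for all $\tau\in S$ and all $o$ of positive probability. Let $\mathrm{MST}$ be the length of a minimum spanning tree of the metric space $(S,\mathrm{dist}_G)$.

**Lemma 2.** *For the correct guess, every edge used by $\gamma$ takes time at most $\kappa$, and*
$$\mathrm{MST}\le3\kappa/\varepsilon,\qquad \mathrm{dist}^+_G(\tau,\tau)\le\kappa\ \text{ for all }\tau\in S.\tag{5}$$

*Proof.* By (4), after each observation, each $\tau\in S$ is reached within time $\kappa$ with probability at least $\varepsilon$. This bounds the edges and the return times. It also shows that $S$ has diameter at most $2\kappa$.

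Fix an observation and $\tau_0\in S$. Consider the random sequence consisting of $\tau_0$ followed by the targets of $S$ reached in the next $\kappa$ time units. Its metric length is at most $3\kappa$.

Let $k(z)$ be the number of components of the graph on $S$ that joins pairs at distance at most $z$. Kruskal's algorithm gives $\mathrm{MST}=\int_0^\infty(k(z)-1)\,dz$. The sequence enters each component not containing $\tau_0$ with probability at least $\varepsilon$. So its expected number of hops longer than $z$ is at least $\varepsilon(k(z)-1)$. Integration gives $\varepsilon\,\mathrm{MST}\le3\kappa$. ∎

The algorithm rejects guesses that violate (5). For the others, choose a maximal set $N\subseteq S$ with pairwise distances greater than $\zeta$. Every target of $S$ is within $\zeta$ of $N$, and $|N|\le2\,\mathrm{MST}/\zeta+1$ is bounded.

Planarity enters only through two results.

- **Subset spanners** [Klein, 2006]. Given an edge-weighted planar graph and a vertex set $S$, one can find a subgraph that preserves the distances within $S$ up to a factor $1+\varepsilon$. Its length is $O(\varepsilon^{-4})$ times that of a minimum Steiner tree of $S$. The running time is $O_\varepsilon(n\log n)$.
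- **Contraction decomposition** [Klein, 2008; Demaine et al., 2010, Theorem 1.1]. For each $k\ge2$, the edges of a planar graph can be partitioned in polynomial time into $k$ sets such that contracting any one set leaves treewidth $O(k)$.

**Lemma 3.** *Assume (5). Within the time bound of Theorem 1, one can compute*

- *a connected graph $Q$ without parallel edges, of bounded total length and bounded treewidth;*
- *a map $\tau\mapsto\bar\tau$ from $S$ to the vertices of $Q$;*
- *non-increasing functions $\varphi_\tau:\{0,1,\dots\}\to[0,1]$ with $\varphi_\tau(0)=1$ and $\varphi_\tau(J)=0$, where $\varphi_\tau(1)=0$ if another target has the image $\bar\tau$.*

*For all $s,e\in S$, they have the following properties.*

*(a) For each walk $w$ from $s$ to $e$ in $G$, there is a trimmed walk $u$ from $\bar s$ to $\bar e$ in $Q$ with $\mathrm{len}(u)\le(1+\varepsilon)\mathit{time}(w)$ and*
$$\varphi_\tau(\#_{\bar\tau}(u))\le(1-\beta(\tau))^{\#_\tau(w)}\quad(\tau\in S).$$

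*(b) From each walk $u$ from $\bar s$ to $\bar e$ in $Q$, one can compute a trimmed walk $w$ from $s$ to $e$ in $G$ with $\mathit{time}(w)\le\mathrm{len}(u)+\zeta$ and*
$$(1-\beta(\tau))^{\#_\tau(w)}\le\max\{\varepsilon,\varphi_\tau(\#_{\bar\tau}(u))\}\quad(\tau\in S).$$

*Proof.* Take a connected subset spanner for $S$ in $H$. For each $\tau\in S$ with $\beta(\tau)<1$, add a shortest nonempty closed walk through $\tau$. Call the result $H_0$.

To bound the added length, root the minimum spanning tree. A non-root target has a closed walk of at most twice the length of its parent edge, and the root has one of length at most $\kappa$. The added length is therefore at most $2\,\mathrm{MST}+\kappa$, so $H_0$ has bounded length.

Apply contraction decomposition to the non-loop edges of $H_0$, with a bounded $k\ge(2J+1)\mathrm{len}(H_0)/\zeta$. The shortest class $F$ satisfies $(2J+1)\mathrm{len}(F)\le\zeta$. Let $Q=H_0/F$, keeping the shortest edge from each family of parallel edges or loops.

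Call $\tau$ *merged* if it is incident with $F$. Put $\varphi_\tau(n)=0$ if $n\ge J$, or if $n\ge1$ and $\tau$ is merged. Otherwise put $\varphi_\tau(n)=(1-\beta(\tau))^n$.

For (a), cut $w$ at its visits to $S$. Replace each stretch between distinct targets by a spanner path. Replace a stretch from $\tau$ to itself by the added closed walk if $\beta(\tau)<1$, and delete it otherwise. Every visited target remains visited, and targets with $\beta<1$ lose no visits. Now project to $Q$ and trim.

For (b), view the edges of $u$ in $H_0$. Link them to each other, and to $s$ and $e$, by paths inside components of $F$. In each component met, insert $J$ closed walks covering that component. After trimming, the edges of $F$ contribute at most $\zeta$. Each merged target whose image lies on $u$ has at least $J$ visits. Each unmerged target has at least $\min(J,\#_{\bar\tau}(u))$ visits.

Finally, transfer this walk to $G$ stretch by stretch as in (a), using shortest paths and shortest closed walks of $G$. By the definition of a planar map, its length does not increase. Trim once more. ∎

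### 4.2 Plans

A *plan* has a finite set $X$ of *modes*. Each mode $x$ has

- a duration $t_x\in[\varepsilon,2\kappa]$ that is a multiple of $\zeta$;
- a nonempty finite set $A_x$ of distributions on $X$;
- a status, *idle* or *busy*.

A busy mode also has endpoints $s_x,e_x\in N$ and a budget $\ell_x\in[0,\varepsilon+7\zeta]$ that is a multiple of $\zeta$. Note that $\ell_x+2\zeta\le2\varepsilon$. To execute a plan, we need a navigation and a service.

**Navigation.** Given sets $Y_x\subseteq V$ for $x\in X$, call a mode $y$ *executable from $v$* if

- $y$ is idle and $\mathrm{dist}_G^+(v,Y_y)\le t_y$; or
- $y$ is busy, $\mathrm{dist}_G(v,s_y)\le2\varepsilon$, and $\mathrm{dist}_G(v,s_y)+\ell_y+2\zeta+\mathrm{dist}_G^+(e_y,Y_y)\le t_y$.

The sets form a *navigation* if they are not all empty and the following holds. For each $x$ and each $v\in Y_x$, some $\mu_{x,v}\in A_x$ is supported on modes executable from $v$.

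**Service.** A *service* gives each busy mode $x$ a walk $u_x$ from $\bar s_x$ to $\bar e_x$ in $Q$. Put $n_x(\tau)=\#_{\bar\tau}(u_x)$, and $n_x(\tau)=0$ for idle $x$. Define $f_\tau(x,b)=1$ if $b<t_x$, and otherwise
$$f_\tau(x,b)=\max_{\mu\in A_x}\ \sum_{y\in X}\mu(y)\,\varphi_\tau(n_y(\tau))\,f_\tau(y,b-t_x).\tag{6}$$
Let $b_\tau\le2\kappa$ be $(1+13\varepsilon)(d(\tau)+\varepsilon)$ rounded down to a multiple of $\zeta$. The service is *safe* if
$$f_\tau(x,b_\tau)\le1-p(\tau)+\varepsilon\quad\text{for all }x\in X,\ \tau\in S.\tag{7}$$

**Lemma 4.** *Given a plan, a navigation, and a safe service with $\mathrm{len}(u_x)\le\ell_x+\zeta$, one can compute a regular strategy that satisfies (3) and has $\mathrm{mem}(v)\le(2J+4)|X|\deg(v)$. For taxicab instances, $\mathrm{mem}(v)\le(J+3)|X|$.*

*Proof.* Convert each $u_x$ into a walk $w_x$ in $G$ by Lemma 3(b). It takes time at most $\ell_x+2\zeta$.

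After finishing mode $x$ at $v\in Y_x$, the Defender draws $y$ from $\mu_{x,v}$ and follows its *route*. For busy $y$, the route is a shortest path to $s_y$, then $w_y$, then a shortest nonempty walk to $Y_y$. For idle $y$, it is only a shortest nonempty walk to $Y_y$. The route takes time at most $t_y$.

Fix shortest-path forests towards $s_y$ and towards $Y_y$. At each vertex of the route except the first, the memory stores $y$ and one of "approach", "exit", or a position in $w_y$. The route ends when the Defender is in $Y_y$ with the tag "exit". The next mode is drawn only upon leaving that vertex. We keep only the pairs that occur on these routes, including their starting pairs.

A trimmed walk contains $v$ at most $(2J+1)\deg(v)+1$ times, which gives the memory bound. In a taxicab instance, first shortcut $w_y$ so that only its endpoints and the first $J$ visits to each target of $S$ remain. Equal consecutive vertices are joined by the self-loop, or identified if $\beta\equiv1$. This preserves the conclusions of Lemma 3(b), and each vertex now occurs at most $J+1$ times.

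Consider an attack on $\tau\in S$ at an eligible edge. This edge lies on a route of some mode $x_0$. Let $x_1,x_2,\dots$ be the subsequent modes. Say that $k\ge1$ *counts* if $t_{x_0}+\dots+t_{x_{k-1}}\le b_\tau$.

If $k$ counts and $x_k$ is busy, all visits of $w_{x_k}$ occur after the attack starts and within time
$$b_\tau+2\varepsilon+2\varepsilon\le(1+19\varepsilon)\,d(\tau).$$
Visits belonging to different $k$ are distinct, because each route ends with a nonempty walk. By Lemma 3(b), each such round multiplies the probability of missing the attack by at most $\varepsilon$ or by at most $\varphi_\tau(n_{x_k}(\tau))$. Hence
$$\mathrm{miss}^\sigma(\tau\mid\hat e)\le\varepsilon+\mathbb E\prod_{k\text{ counts}}\varphi_\tau(n_{x_k}(\tau))\le\varepsilon+f_\tau(x_0,b_\tau).$$
The last step follows by induction from (6), since the conditional law of $x_{k+1}$ given the past always belongs to $A_{x_k}$. Now (7) gives (3). ∎

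**Theorem 2.** *Let $G$ be $\kappa$-balanced with a planar map, let $\Delta'$ be the correct guess, and let $S\neq\emptyset$. Then some plan has a navigation and a safe service with $\mathrm{len}(u_x)\le\ell_x$. Moreover, its number of modes is bounded, and all its probabilities are multiples of $1/R$ for a bounded integer $R$.*

*Proof (sketch; the full proof is in Appendix A).* Cut the optimal patrol into rounds, and cut $Q$ into a bounded number of short regions. In each region, the Defender copies a simulated run of the optimal patrol. The simulations are coupled so that their walks always fit together at the region boundaries.

Each simulation lives for a bounded time, and its replacement starts early enough to cover all pending attacks. Only one region is served by two simulations at any moment, so the overlap costs little.

The simulations move through a fixed random forest of bounded size. This forest is inaccurate for any given target with small probability. The affected targets are attached to unaffected ones along a short tour. ∎

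### 4.3 The synthesis algorithm

**Lemma 5.** *For a plan of bounded size, the following can be done within the time bound of Theorem 1.*

*(a) Find a navigation, if one exists.*

*(b) Find a safe service with $\mathrm{len}(u_x)\le\ell_x+\zeta$, or correctly report that none has $\mathrm{len}(u_x)\le\ell_x$ for all busy $x$.*

*Proof.* For (a), start with $Y_x=V$ for all $x$. Repeatedly delete from $Y_x$ any vertex that has no suitable $\mu_{x,v}$. Executability is monotone in the sets, so no vertex of any navigation is ever deleted.

For (b), it suffices to consider trimmed walks. Safety is a conjunction of conditions, one for each vertex $v$ of $Q$, on the vector $(\min(J,\#_v(u_x)))_x$. We tabulate the *allowed* vectors at each vertex using (6).

Compute a rooted binary tree decomposition of $Q$ with bounded width, polynomially many nodes, and $q=O(\log|Q|)$ levels [Bodlaender and Hagerup, 1998]. Let $\nu$ be its number of nodes. Add the images of $N$ to all bags. Assign each edge to one bag containing its ends. Each bag receives a bounded number of edges.

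A *partial solution* at a node chooses, for each busy $x$, multiplicities in $\{0,\dots,2J+1\}$ for the edges assigned to its subtree. Every vertex that occurs only strictly below the node must have an allowed vector. For each $x$, such a vertex must also have even degree and be isolated or connected to the bag.

The *record* of a partial solution stores, for each $x$,

- the parity of the degree of each bag vertex, and that degree capped at $2J$;
- the partition of the bag by connectivity;
- an upper estimate of the length.

The records of a node are computed from those of its children and from the multiplicities of its own edges. A vertex that leaves the bags has no further edges, so its conditions can be checked from the child's record. At the root, we check Euler's criterion and the allowed vectors for the remaining vertices.

Put $\eta=\varepsilon/(8q)$ and $z_0=\zeta/(4\nu)$. A node adds the estimates of its children to the length of its own edges. It then rounds the sum up to a number $z_0(1+\eta)^i$ with $i\ge0$. Rounding takes $z$ to at most $(1+\eta)z+z_0$. So a walk of length at most $\ell_x\le2\varepsilon$ has a final estimate of at most
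$$(1+\eta)^q(\ell_x+\nu z_0)\le(1+\varepsilon/4)(\ell_x+\zeta/4)\le\ell_x+\zeta.$$

Estimates only grow towards the root, so we discard those above $\ell_x+\zeta$. Each estimate then takes $O_{\varepsilon,\kappa}(\log^2|Q|)$ values. The number of records at a node is at most a bounded multiple of $(\log|Q|)^{2|X|}$, and hence of $|Q|$. Backtracking recovers the walks. ∎

*Proof of Theorem 1.* Try the guesses $\Delta'$ in increasing order. If $S$ is empty, return a memoryless strategy. Otherwise, if (5) holds, construct $Q$ and enumerate all plans within the bounds of Theorem 2. Their number is bounded. Apply Lemma 5 to each plan. As soon as both parts succeed, return the strategy of Lemma 4.

By Theorem 2, the algorithm stops no later than at the correct guess. Thus $\Delta'\le\Delta+\varepsilon\alpha_{\max}$. By (3), every attack in $G^{1+19\varepsilon}$ causes damage at most $\Delta+4\varepsilon\alpha_{\max}$. ∎

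## 5 Consequences and Limits

The speed-up matters only near speeds at which the value rises sharply.

**Corollary 1.** *Let $G$ be $\kappa$-balanced with a given planar map, and let $\varepsilon\in(0,1)$ be rational. With time and memory bounds of the form in Theorem 1, one can divide $[1,2]$ into equal intervals and compute a regular strategy for each. For all but an $\varepsilon$ fraction of the intervals, the corresponding strategy satisfies*
$$\mathrm{RVal}_{G^\rho}(\sigma)\ge\mathrm{Val}_{G^\rho}-\varepsilon\alpha_{\max}$$
*for every $\rho$ in the interval.*

*Proof.* Put $k=\lceil4/\varepsilon^2\rceil$, $\rho_i=1+i/k$, and $c_i=\mathrm{Val}_{G^{\rho_i}}$. For $0\le i<k$, apply Theorem 1 to $G^{\rho_{i-1}}$ with accuracy $1/(2k)$. Since $\rho_{i-1}(1+1/(2k))\le\rho_i$, the loss on $[\rho_i,\rho_{i+1}]$ is at most $c_{i+1}-c_{i-1}+\alpha_{\max}/(2k)$.

The differences $c_{i+1}-c_{i-1}$ are nonnegative and sum to at most $2\alpha_{\max}$. So at most $4/\varepsilon\le\varepsilon k$ of them exceed $\varepsilon\alpha_{\max}/2$. ∎

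The next statement adapts the Hamiltonicity reduction of Brázdil et al. [2015].

**Proposition 1.** *Assume P ≠ NP. The following hold even for $\alpha\equiv\beta\equiv1$ and equal attack times.*

*(a) No algorithm achieves (1) on planar graphs in time polynomial in $|G|$ and $1/\varepsilon$.*

*(b) For some fixed $\varepsilon>0$, no polynomial-time algorithm achieves (1) on all undirected graphs.*

*Proof.* In both reductions, all $n$ vertices are targets and $d\le2n$. So $\mathrm{RVal}$ can be evaluated in polynomial time by dynamic programming over the remaining time.

For (a), take a simple connected planar graph with $n\ge3$, unit edges, $d=n$, and $\varepsilon=1/(3n)$. A Hamiltonian cycle gives $\mathrm{Val}_G=1$. Conversely, suppose $\mathrm{RVal}_{G^{1+\varepsilon}}(\sigma)\ge1-\varepsilon$. A union bound over $2n$ attacks gives a walk in which both $v_1,\dots,v_n$ and $v_2,\dots,v_{n+1}$ cover $V$. Then $v_{n+1}=v_1$, and the walk is a Hamiltonian cycle. Planar Hamiltonicity is NP-complete [Garey et al., 1976].

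For (b), take a complete graph with traversal times in $\{1,2\}$ and shortest tour length $\mathrm{TSP}$. Let $d^*$ be the least $d\in\{n,\dots,2n\}$ for which the output has $\mathrm{RVal}_{G^{1+\varepsilon}}\ge1-\varepsilon$. Then $d^*\le\mathrm{TSP}$. Some walk of time at most $(1+\varepsilon)d^*$ covers at least $(1-\varepsilon)n$ vertices, so $\mathrm{TSP}\le(1+3\varepsilon)d^*+2$. It is NP-hard to approximate $\mathrm{TSP}$ within some constant factor greater than 1 [Papadimitriou and Yannakakis, 1993; Arora et al., 1998]. ∎

## 6 Conclusion

Consider a planar environment with comparable attack times and detection probabilities bounded away from zero. We have shown that a slightly faster Defender can patrol it almost optimally with a bounded number of walks linked by shortest paths. These walks can be found in polynomial time, and they need only a constant number of memory elements per incident edge.

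It remains open whether the speed-up can be removed at every speed and whether the attack times can be arbitrary. Another open problem is to bring $C(\varepsilon,\kappa)$ down towards the small memory sizes that work in experiments.

## A Proof of Theorem 2

Throughout this appendix, $\Delta'$ is the correct guess and $\gamma$ is the strategy of Lemma 1. We first need two lemmas about $Q$. Put $\lambda=\zeta/(8J+4)$.

**Lemma 6.** *The vertices of $Q$ can be partitioned into a bounded set $P$ of portals and a bounded number $M\ge1$ of possibly empty regions $V_1,\dots,V_M$ such that*

- *$P$ contains the images of $N$;*
- *no edge joins two different regions;*
- *the set $E_i$ of edges with an end in $V_i$ has length at most $2\lambda$.*

*Proof.* Weight each vertex by the total length of its edges. The total weight is at most $2\,\mathrm{len}(Q)$. Root a tree decomposition of bounded width.

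While the remaining weight exceeds $\lambda$, choose a lowest node whose subtree contains remaining vertices of weight more than $\lambda$. Put its bag into $P$, and remove all vertices occurring in that subtree. There are at most $2\,\mathrm{len}(Q)/\lambda$ steps. Finally, add the images of $N$ to $P$.

Each component of $Q-P$ lies among the vertices removed at one step from the subtree of one child, or among the vertices never removed. So it has weight at most $\lambda$. Group the components greedily into regions of weight at most $2\lambda$, all but one of weight at least $\lambda$. ∎

Let $E_0$ be the set of edges with all ends in $P$. For a walk $u$, let $u^i$ be the multigraph formed by its edges in $E_i$. The *profile* of a trimmed walk from $\bar s$ to $\bar e$, where $s,e\in N$, consists of $(s,e)$ and the following data for each $i=0,\dots,M$:

- the integer $\lceil M\,\mathrm{len}(u^i)/\zeta\rceil$;
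- for each portal, the parity of its degree in $u^i$, and that degree capped at $2J$;
- the partition of $P$ by connectivity in $u^i$.

The number of profiles is bounded. Say that $u$ *dominates* $u'$ on a set of vertices if $\#_v(u)\ge\min(J,\#_v(u'))$ for each $v$ in the set.

**Lemma 7.** *Let $u_1,\dots,u_M,u'$ be trimmed walks with the same profile, and let $1\le i^*\le M$. There is a walk $u$ with the same endpoints and with $\mathrm{len}(u)\le\mathrm{len}(u')+2\zeta$ that dominates each $u_i$ on $V_i\cup P$ and dominates $u'$ on $V_{i^*}\cup P$.*

*Proof.* Take the multigraph
$$u=(u')^0+\sum_{i=1}^M u_i^{\,i}+2\,(u')^{i^*}.$$
Every portal has the same degree parity as in $u'$, and all other degrees are even.

Each component of $u_i^{\,i}$ or $(u')^{i^*}$ that has an edge contains a portal. Otherwise it would be a component of the whole walk that avoids $\bar s\in P$. The profiles agree, so $u$ and $u'$ have the same non-isolated portals and the same connections among portals. All non-isolated vertices of $u$ are therefore connected to $\bar s$, and Euler's criterion applies.

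Domination inside the regions follows from (2). At a portal, the degree in $u$ is at least the sum of the capped degrees in the profile. This sum is at least the minimum of $2J$ and the degree in any of the given walks, so (2) applies again.

Replacing $(u')^i$ by $u_i^{\,i}$ adds at most $\zeta/M$ to the length. The last term adds at most $2(2J+1)\cdot2\lambda=\zeta$. ∎

The *home* of $\tau\in S$ is the region containing $\bar\tau$, or $V_1$ if $\bar\tau$ is a portal.

*Proof of Theorem 2.*

**Step 1: rounds.** Cut the walk generated by $\gamma$ into consecutive *rounds*. Each round is the shortest prefix of the remaining walk that takes time more than $\varepsilon$. Its *body* is the round without its last edge and last vertex, so the body takes time at most $\varepsilon$.

Let $\mathcal R$ be the set of histories of positive probability that consist of one or more complete rounds. Then $\gamma$ induces a finitely branching Markov chain on $\mathcal R$. We write $h'$ for the random successor of $h$.

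Suppose that the last round of $h$ leads from $v$ to $v'$ in time $t$. By Lemma 2, $\varepsilon<t\le\kappa+\varepsilon$. Put $t_h=\zeta\lceil t/\zeta\rceil+12\zeta$. Then $t_h\in[\varepsilon,2\kappa]$ and
$$t\le t_h\le(1+13\varepsilon)\,t.\tag{8}$$
If the body avoids $S$, call $h$ idle and put $n_h(\tau)=0$.

Otherwise call $h$ busy. Take the part of the body from its first to its last visit to $S$, and let $z\le\varepsilon$ be its time. Extend this part at both ends to nearest points $s_h,e_h\in N$. Lemma 3(a) turns the result into a trimmed walk $u_h$ of length at most $(1+\varepsilon)(z+2\zeta)\le z+4\zeta$. Put
$$n_h(\tau)=\#_{\bar\tau}(u_h),\qquad \ell_h=\zeta\lceil z/\zeta\rceil+7\zeta.$$
Then $\mathrm{len}(u_h)\le\ell_h-3\zeta$ and $\ell_h\le\varepsilon+7\zeta$. Since $\ell_h\le z+8\zeta$, we also have
$$\mathrm{dist}_G(v,s_h)\le2\varepsilon,\qquad \mathrm{dist}_G(v,s_h)+\ell_h+2\zeta+\mathrm{dist}^+_G(e_h,v')\le t+12\zeta\le t_h.\tag{9}$$

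Define $g_\tau(h,b)=1$ if $b<t_h$, and otherwise
$$g_\tau(h,b)=\mathbb E\big[\psi_{\tau,\,b-t_h}(h')\mid h\big],\quad\text{where }\ \psi_{\tau,c}(h)=\varphi_\tau(n_h(\tau))\,g_\tau(h,c).$$
We claim that
$$g_\tau(h,b_\tau)\le1-p(\tau)\quad\text{for all }h\in\mathcal R,\ \tau\in S.\tag{10}$$

Consider an attack on $\tau$ at the departure along the last edge of $h=h_0$. Let $h_1,h_2,\dots$ be the subsequent states of the chain. Each later arrival lies in the body of exactly one round $k\ge1$.

If that arrival is within time $d(\tau)$, then rounds $0,\dots,k-1$ together take time at most $d(\tau)+\varepsilon$. By (8), and because all $t_h$ are multiples of $\zeta$, we get $t_{h_0}+\dots+t_{h_{k-1}}\le b_\tau$.

Now $g_\tau(h,b_\tau)$ is the expected product of $\varphi_\tau(n_{h_k}(\tau))$ over all $k\ge1$ that satisfy this inequality. By Lemma 3(a), the product is at most $(1-\beta(\tau))^Z$. So (10) follows from (4).

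**Step 2: types.** Put
$$D=2\kappa/\varepsilon,\qquad L=(M+1)D,\qquad\delta=\varepsilon/(3D).$$
The *label* of $h$ consists of $t_h$ and its status. For busy $h$, it also includes $\ell_h$ and the profile of $u_h$.

We define the *$j$-type* $\theta_j(h)$ inductively, and write $\Theta_j$ for the set of $j$-types that occur. Let $\theta_0(h)$ be the label. Let $\theta_{j+1}(h)$ consist of the label and the integers
$$\big\lceil\,|\Theta_j|\cdot\Pr[\theta_j(h')=\theta\mid h]\,/\,\delta\,\big\rceil,\qquad\theta\in\Theta_j.$$
By induction, $K=\max_{j<L}|\Theta_j|$ is bounded. Because we round up, the following holds.

(∗) *If two histories have the same $(j+1)$-type, then the laws of the $j$-types of their successors have the same support and are within $\delta$ in $\ell_1$ distance.*

**Step 3: a sampled forest.** Let $r$ be an integer, to be fixed below. We build a random forest in which each node $a$ has a height and carries a history $h_a\in\mathcal R$.

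For each $j<L$ and $\theta\in\Theta_j$, create a root of height $j$ carrying a fixed history of $j$-type $\theta$. A node $a$ of height $j\ge1$ has one *group* of $r$ children for each $(j-1)$-type $\theta$ that a successor of $h_a$ can have. These children have height $j-1$. Their histories are independent samples of the successor of $h_a$, conditioned on having $(j-1)$-type $\theta$.

Call $\tau\in S$ *good* if the following holds for every group and every $c\in\{0,\zeta,\dots,2\kappa\}$: the average of $\psi_{\tau,c}$ over the group exceeds its expectation under the group's sampling law by at most $\delta$. Otherwise call $\tau$ *bad*.

There are at most $L^2(Kr)^L$ possible positions of a group in the forest. Apply Hoeffding's inequality at each position, conditionally on the parent's history. Every target is then bad with probability at most
$$\xi=L^2(Kr)^L\,(2\kappa/\zeta+1)\exp(-2\delta^2r).$$
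This tends to 0 as $r$ grows, at a rate independent of $|S|$.

Partition $S$ into *classes* according to the pair $(p(\tau),b_\tau)$. The number $B$ of classes is bounded. Order each class by shortcutting the doubled minimum spanning tree. By (5), the distances between consecutive members of a class sum to at most $6\kappa/\varepsilon$.

Let $U$ be the sum, over the bad targets that are not first in their class, of the distance to the predecessor. Then $\mathbb E\,U\le6B\kappa\xi/\varepsilon$. Choose a bounded $r$ such that
$$B\xi+\frac{4J}{\zeta}\cdot\frac{6B\kappa\xi}{\varepsilon}<1.$$
By the union bound and Markov's inequality, there is a forest for which
$$\text{the first target of every class is good, and }\ U\le\zeta/(4J).\tag{11}$$
Fix such a forest.

**Step 4: the plan.** Consider tuples $x=(i,a_0,\dots,a_M)$, where $i$ is a region index and the $a_k$ are forest nodes. We require that, for some $0\le j<D$, each $a_k$ has height $j+kD$. Region indices are taken modulo $M$, and we say that $a_k$ *serves* region $i+k$.

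Every region is thus served by exactly one of $a_1,\dots,a_M$, and these nodes have height at least $D$. Region $i$ is also served by $a_0$.

The tuple *matches* $h\in\mathcal R$ if, for each of its nodes $a$, the histories $h_a$ and $h$ have the same type at the level given by the height of $a$. Let $X$ be the set of tuples that match some history. It is bounded. It is nonempty, because every history is matched by a tuple of roots. All nodes of a mode have the same label, and this label defines $t_x$, the status of $x$, and, for busy modes, $s_x$, $e_x$ and $\ell_x$.

For $x$ matching $h$, let $\pi_{x,h}$ be the law of the tuple obtained as follows.

1. Draw the successor $h'$ of $h$.
2. Replace each node of height $m\ge1$ by a uniformly random child from its group of type $\theta_{m-1}(h')$. This group exists by (∗).
3. If $a_0$ had height 0, delete it and shift the other nodes to the left. Then append the root of height $L-1$ and type $\theta_{L-1}(h')$, and increase $i$ by one.

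The new tuple matches $h'$, so it belongs to $X$. Each child serves the same region as its parent did.

Put $R=\lceil|X|/\delta\rceil$. Round each $\pi_{x,h}$ to a distribution whose values are multiples of $1/R$, moving each value up or down by less than $1/R$. This does not enlarge the support, and the $\ell_1$ error is at most $\delta$. Let $A_x$ be the set of these rounded distributions, over all $h$ matched by $x$.

Let $Y_x$ be the set of last vertices of the histories matched by $x$. Take $v\in Y_x$ and such a history $h$ ending at $v$. Each $y$ in the support of $\pi_{x,h}$ matches a successor $h'$ of $h$. So $y$ has the label of $h'$, and the last vertex of $h'$ lies in $Y_y$. By (8) and (9), $y$ is executable from $v$. Hence the sets $Y_x$ form a navigation.

**Step 5: good targets.** For a busy mode $x=(i,a_0,\dots,a_M)$, apply Lemma 7. Use the walks $u_{h_{a_1}},\dots,u_{h_{a_M}}$ in the regions that these nodes serve, with $u'=u_{h_{a_0}}$ and $i^*=i$. The resulting walk $u_x$ has length at most $\ell_x-\zeta$. For every mode $x$ and each of its nodes $a$ serving the home of $\tau$, we have
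$$\varphi_\tau(n_x(\tau))\le\varphi_\tau(n_{h_a}(\tau)).\tag{12}$$
For idle modes, both sides equal 1.

Let $\tau$ be good. We prove the following by induction on $k\le D$. If a node $a$ of $x$ serves the home of $\tau$ and has height at least $k$, then
$$f_\tau(x,b)\le g_\tau(h_a,b)+3k\delta\quad\text{for every multiple $b$ of $\zeta$ in }[0,k\varepsilon].\tag{13}$$

If $b<t_x=t_{h_a}$, both functions equal 1. This covers $k=0$.

Otherwise put $c=b-t_x\le(k-1)\varepsilon$. Let $\mu\in A_x$ be the rounding of $\pi_{x,h}$. Draw $y$ from $\pi_{x,h}$, and let $a'$ be the child of $a$ in $y$. By (12) and the induction hypothesis,
$$\varphi_\tau(n_y(\tau))\,f_\tau(y,c)\le\psi_{\tau,c}(h_{a'})+3(k-1)\delta.$$

The expectation of $\psi_{\tau,c}(h_{a'})$ is a weighted mean of the averages over the groups of $a$. The weights are the probabilities of the successor types of $h$. By (∗), replacing them by those of $h_a$ changes the mean by at most $\delta$. Since $\tau$ is good, each group average exceeds the corresponding conditional expectation by at most $\delta$. Therefore
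$$\mathbb E\,\psi_{\tau,c}(h_{a'})\le g_\tau(h_a,b)+2\delta.$$
Passing from $\pi_{x,h}$ to $\mu$ in (6) costs at most another $\delta$. This proves (13).

Every mode has a node of height at least $D$ that serves the home of $\tau$, and $b_\tau\le D\varepsilon$. So (10) and (13) give (7) for every good target.

**Step 6: bad targets.** By (11), each maximal run of bad targets in a class immediately follows a good target $\tau^\circ$ of that class. Form a round trip in $Q$ that starts at $\bar\tau^\circ$, passes through the images of the run in order along shortest paths, and returns the same way. In every walk $u_x$ of Step 5 that visits $\bar\tau^\circ$, insert $J$ copies of this trip at one such visit.

By Lemma 3(a), distances between images in $Q$ are at most $1+\varepsilon$ times the distances in $G$. So all insertions together add at most $2J(1+\varepsilon)U\le\zeta$ to each walk. The new walks have length at most $\ell_x$. Good targets still satisfy (7), because no visits were removed.

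Let $\tau$ be a bad target in the run following $\tau^\circ$, and let $n'_y(\tau)$ be its new visit counts. We claim that for every mode $y$,
$$\varphi_\tau(n'_y(\tau))\le\varphi_{\tau^\circ}(n_y(\tau^\circ)).$$
If $n_y(\tau^\circ)=0$, the right side is 1. Otherwise the left side is 0. Indeed, if the trip has an edge, then $n'_y(\tau)\ge J$. If it has none, then $\bar\tau=\bar\tau^\circ$, and $\varphi_\tau(1)=0$ by Lemma 3.

By induction in (6), the new $f_\tau$ is at most the old $f_{\tau^\circ}$. The two targets have the same $p$ and the same $b$, so $\tau$ satisfies (7) as well. The service is safe, which completes the proof. ∎
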